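# A short convergence proof and a corrected rate theorem for a cover partitioning method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price, Reale, and Robertson assert that their stochastic algorithm TILECUTTER converges with probability 1 to the essential minimum of any measurable function on a box, with or without restarts, provided a largest tile is cut at every iteration. A short proof is given under the same hypotheses. It shows that an infinite run without restarts visits exactly the points of a pure random search, in a different order. The original argument depends on a worst case rate theorem, which is shown to be false as stated. That theorem becomes true when its tile count is replaced by the reciprocal of a non-random upper bound on the tiles' relative measures. Explicit geometric rates in the iteration number follow for runs without restarts and for runs restarted at a fixed storage limit.

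**Keywords:** coupling; essential minimum; pure random search; stochastic global optimization; tilecutter

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=[\ell_1,u_1]\times\cdots\times[\ell_n,u_n], \tag{1}$$

where $\ell_i<u_i$ and $f:\Omega\to R\cup\{+\infty\}$ is Lebesgue measurable. Throughout, $m$ is Lebesgue measure scaled so that $m(\Omega)=1$, and $L(\phi)=\{x\in\Omega:f(x)\le\phi\}$.

Pure random search (PRS) attacks (1) by evaluating $f$ at independent uniform points. The TILECUTTER method of Price, Reale, and Robertson [5], a stochastic relative of DIRECT [2], instead divides $\Omega$ adaptively into boxes and keeps one random point in each. Two main claims are made in [5] about its best value $f^{(k)}$ after $k$ iterations. The convergence theorem [5, Corollary 3.8] says that, with probability 1, $\lim f^{(k)}$ is at most the essential minimum $f^*$. It is deduced from the rate theorem [5, Theorem 3.7], which says that for $\phi>f^*$

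$$P(f^{(k)}>\phi)\le(1-\mu)^{\sum N_i},\qquad \mu=m(L(\phi)). \tag{2}$$

Here $N_i$ counts the tiles cut from $\Omega$ following the $i$th start.

*Inequality (2) is false, so it cannot be proved at its stated strength.* Section 4 gives a counterexample with three sample points. We prove the convergence theorem at full strength, and then prove a corrected form of (2). The convergence proof uses no rate estimate, and so dispenses with the constrained maximization and the class of equidistributed functions used in [5]. We know of no other proof of the theorem, and of no earlier correction to (2).

The classical analysis of random search [7] uses the conditional probability that the next point lands in $L(\phi)$. This handles infinitely many restarts, but between restarts that probability can be zero. For a fixed partition sampled in proportion to measure, stratified sampling is at least as good as PRS. This result is due to Ermakov, Zhigljavsky, and Kondratovich; see Goldstein *et al.* [1, Theorem 3.1]. Inequality (4) below is a weighted variant of it. Splitting a cell and sampling only the empty piece also occurs in refined stratified sampling [6].

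Our main device is to give each tile the first point of a PRS sequence that falls in it. This is a discrete time version of the first arrival construction on a partition tree used for exact simulation by Maddison, Tarlow, and Minka [4] and Maddison [3, Section 3.2]. What is added here is its use in analysing TILECUTTER. No result from these papers is assumed.

## 2. The algorithm

We restate the method of [5], run forever in exact arithmetic. A *tile* is an axis-parallel box of positive measure in $\Omega$. Its *size* $\|T\|_1$ is the sum of its edge lengths, which is also its 1-norm diameter. Each tile holds one sample point, at which $f$ is evaluated.

ALGORITHM 1

1. Begin with the single tile $\Omega$, a uniform sample point in it, and $k=1$.
2. Choose some of the current tiles.
3. Replace each chosen tile by two pieces. One piece inherits the sample point, and the other receives a fresh uniform point.
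4. Let $f^{(k)}$ be the least value of $f$ found since the run began.
5. If a restart is due, replace the current tiles by $\Omega$ and finitely many (possibly no) *extra* tiles, each with a fresh uniform point.
6. Add 1 to $k$ and return to step 2.

### 2.1 Selecting tiles

The choices in steps 2 and 5 may depend measurably on the past and on independent random numbers. As in [5], the selection is subject to one condition, which is in force throughout.

ASSUMPTION 2.1 *Every iteration cuts a current tile of greatest size.*

The *Pareto rule* of [5] selects each tile whose function value is below that of every other tile of equal or greater size, with ties in both size and value going to the older tile. The implementation in [5] also leaves tiles of size at most $10^{-8}$ uncut. We omit this tolerance, which conflicts with Assumption 2.1 in an infinite run without restarts.

### 2.2 Cutting tiles

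A cut is perpendicular to a longest edge, with ties broken by index. Each piece gets at least the fraction $1/(1+A)$ of that edge, where $A\ge1$ is fixed. Within this range, the relative positions of the cuts are independent draws from a fixed distribution. Thus $A=1$ means bisection. We assign the common face to the lower piece, so that the pieces are disjoint.

### 2.3 Restarts

Restarts divide the run into *batches*. In each batch, the initial tile $\Omega$ and its descendants are called *principal* tiles. The current principal tiles always partition $\Omega$. In [5] a restart occurs when the number of tiles reaches a storage limit, and the last iteration of a batch cuts as many of its selected tiles as storage allows, largest first. Unless stated otherwise, we allow any restart rule.

## 3. Convergence results

We first prove convergence with probability 1, and then turn to rates.

DEFINITION 3.1 *The essential minimum of $f$ is $f^*=\sup\{\phi\in R:m(L(\phi))=0\}$, where $\sup\emptyset=-\infty$.*

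A *uniform sequence* in a tile is an infinite sequence of independent points distributed uniformly on it. We use one elementary fact.

> **(S)** Fix a partition of a tile $T$ into finitely many tiles, and sort a uniform sequence in $T$ among the pieces, preserving order. The results are independent uniform sequences in the pieces.

To see this, condition on which piece each term falls in. Almost surely every piece occurs infinitely often. The terms are then independent and uniform on their pieces, so the subsequences have the stated joint law whatever the conditioning.

Now let $U_{ij}$, $i,j\ge1$, be an array of independent uniform points in $\Omega$, independent of all other random numbers used. Consider the following way of supplying sample points.

> **First point rule.** The sample point of a principal tile of batch $i$ is the first term of the row $U_{i1},U_{i2},\ldots$ that lies in that tile.

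PROPOSITION 3.2 *The first point rule does not change the distribution of a run.*

*Proof* The first term in a tile is also the first term in whichever piece contains it, so points are inherited correctly. It remains to show that each new point is uniform on its tile, given the past of the run.

Call the terms in a principal tile, other than the first, its *reserve*. We show by induction on the cuts that, given the past, the reserves of the current principal tiles are independent uniform sequences. Batch $i$ starts with an unused row, so $U_{i1}$ is uniform and the claim holds initially.

The next tile to be cut, and the position of the cut, are chosen without looking at the reserves. By (S), the cut splits that tile's reserve into independent uniform sequences in the two pieces. The empty piece takes the first term of its sequence. This point is uniform on the piece and independent of all the remaining reserves, which completes the induction. ■

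From now on the first point rule is used. The next observation is from [5, Proposition 3.3], and we include its proof.

PROPOSITION 3.3 *In a batch that never ends, the greatest tile size tends to zero.*

*Proof* A longest edge of $T$ has length at least $\|T\|_1/n$, so a cut multiplies size by at most $1-1/(n+nA)$. Hence, for $\varepsilon>0$, only finitely many tiles of size at least $\varepsilon$ ever appear in the batch. While any is present, each iteration removes one. ■

THEOREM 3.4 *Under Assumption 2.1, with or without restarts, $f^{(k)}\to f^*$ with probability 1.*

*Proof* A uniform sequence in $\Omega$ almost surely meets any given set of positive measure. So, almost surely, every row of the array and also its first column meet $L(\phi)$ for every rational $\phi>f^*$. The $U_{ij}$ are also almost surely distinct.

If there are infinitely many batches, $f$ is evaluated on the whole first column. Otherwise let $i$ be the last batch, and fix $j$. By Proposition 3.3, the principal tile containing $U_{ij}$ is eventually too small to contain any of $U_{i1},\ldots,U_{i,j-1}$. Its sample point is then $U_{ij}$. Hence $f$ is evaluated on the whole of row $i$. In both cases the non-increasing sequence $f^{(k)}$ has limit at most $f^*$.

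Finally, $\{f<f^*\}$ is the union of the null sets $L(\phi)$ over rational $\phi<f^*$. Almost surely no sample point lies in it, and so the limit equals $f^*$. ■

This completes the proof of the convergence theorem. The same construction gives a valid replacement for (2).

THEOREM 3.5 *Let $\phi>f^*$ and $\mu=m(L(\phi))$. Let $\nu_1,\ldots,\nu_r$ be positive constants, and let $k$ be an iteration number, possibly random. Let $E$ be the event that, by step 4 of iteration $k$, each batch $i\le r$ has partitioned $\Omega$ into principal tiles of measure at most $1/\nu_i$. Then*

$$P(E\text{ and }f^{(k)}>\phi)\le(1-\mu)^{\sum\nu_i}. \tag{3}$$

*Proof* For each batch, draw in advance a cut position for every node of the infinite binary tree of potential principal tiles. A position is looked at only when its tile is cut, so the law of the run is unchanged. Condition on these positions, which are independent of the array.

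Let $\mathcal T_i$ be the partition of $\Omega$ obtained by cutting exactly those tiles of tree $i$ whose measure exceeds $1/\nu_i$. It is finite, because each cut multiplies measure by at most $A/(1+A)$, and it does not depend on the array. On $E$ the algorithm has made all these cuts. It has therefore evaluated $f$ at the first term of row $i$ in each $T\in\mathcal T_i$.

By (S), these first terms are independent and uniform on their tiles. Put $q_T=m(T\setminus L(\phi))/m(T)$. The probability that they all miss $L(\phi)$ is

$$\prod_{T\in\mathcal T_i}q_T\le\Big(\prod_{T\in\mathcal T_i}q_T^{\,m(T)}\Big)^{\nu_i}\le\Big(\sum_{T\in\mathcal T_i}m(T)\,q_T\Big)^{\nu_i}=(1-\mu)^{\nu_i}. \tag{4}$$

The first step uses $\nu_i m(T)\le1$, and the second is the weighted arithmetic–geometric mean inequality. Multiply over the independent rows and average over the cut positions to get (3). ■

If each batch $i$ has a non-random number $N_i$ of principal tiles, all of equal measure, then $\nu_i=N_i$ recovers (2). For other cases we need a bound on the measures. Put

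$$C=2\quad\text{if }A=1,\qquad C=(1+A)(2+A)^n\quad\text{if }A>1.$$

PROPOSITION 3.6 *After $j$ iterations of a batch with no extra tiles, every current tile has measure at most $C/(j+1)$.*

*Proof* Let $B=C/(1+A)$. We first show that any two tiles $S,T$ of the batch satisfy

$$\|T\|_1\le\|S\|_1\quad\Longrightarrow\quad m(T)\le B\,m(S). \tag{5}$$

For $A=1$, size and measure are both strictly decreasing functions of the number of cuts that produced the tile, which gives (5).

For $A>1$, let $s_i,t_i$ be the edge lengths of $S,T$, and let $h=\max s_i$. If edge $i$ was never cut in producing $S$, then $t_i\le s_i$. Otherwise it was a longest edge when last cut, so $s_i\ge h/(1+A)$. Either way $t_i/s_i\le1+(1+A)t_i/h$. Since $\sum t_i\le\sum s_i\le nh$, these ratios have mean at most $2+A$. Their product is thus at most $B$, proving (5).

Now let $T$ be current after $j$ iterations, and put $v=m(T)/B$. Each iteration cut a tile of size at least $\|T\|_1$, and so of measure at least $v$. Starting from $\Omega$, repeat only those cuts that were made on tiles of measure at least $v$. This is possible because the ancestors of such tiles also qualify. It gives at least $j+1$ disjoint tiles, each of measure at least $v/(1+A)=m(T)/C$. Hence $(j+1)m(T)\le C$. ■

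COROLLARY 3.7 *Let $\phi>f^*$ and $\mu=m(L(\phi))$.*

(a) *If there are no restarts, or if restarts occur at iterations fixed in advance and use no extra tiles, then $P(f^{(k)}>\phi)\le(1-\mu)^{(k+1)/C}$.*

(b) *If a restart occurs whenever the number of tiles reaches $M$, then $P(f^{(k)}>\phi)\le(1-\mu)^{k/M}$.*

(c) *Suppose that $A=1$, the Pareto rule is used, there are no extra tiles, and each batch ends on reaching $M\ge2$ tiles. Then the first $r$ batches all miss $L(\phi)$ with probability at most $(1-\mu)^{r\sqrt{M/2}}$.*

*Proof* In each case we choose the $\nu_i$ in Theorem 3.5 so that $E$ is certain.

For (a), let batch $i$ contain $k_i\ge1$ of the first $k$ iterations. Take $\nu_i=(k_i+1)/C$, as Proposition 3.6 permits.

For (b), every iteration adds a tile, so the first $k$ iterations involve at least $r=\lceil k/M\rceil$ batches. Take $\nu_i=1$.

For (c), the $t$th iteration of a batch sees at most $t$ different sizes, and cuts at most one tile of each. A batch lasting $j\ge1$ iterations therefore has $M\le1+j(j+1)/2\le(j+1)^2/2$. By Proposition 3.6 its final tiles have measure at most $\sqrt{2/M}$. Take $\nu_i=\sqrt{M/2}$, with $k$ the last iteration of batch $r$. ■

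## 4. A counterexample and discussion

Inequality (2) fails even in one dimension with the Pareto rule. Let $d\ge1$ be an integer, $D=2^d$, and $0<\mu<1/D$. On $\Omega=[0,1]$ define

$$f(x)=\begin{cases}x,&x<1-\mu,\\-1,&x\ge1-\mu,\end{cases}$$

and take $\phi=-\tfrac12$. Then $f^*=-1$ and $L(\phi)=[1-\mu,1]$. The slope of $f$ draws the search away from this set.

PROPOSITION 4.1 *Use $A=1$, the Pareto rule, and no restarts. For $k=D+d-1$,*

$$P(f^{(k)}>\phi)=1-D\mu.$$

*This is also the probability that the first $N=D(D+1)/2$ sample points miss $L(\phi)$.*

*Proof* With the same array, the runs on $f$ and on $g(x)=x$ agree until a point lands in $L(\phi)$. So it suffices to find the probability that the run on $g$ misses this set. For $g$, a tile is selected exactly when it is larger than every tile to its left.

Give the $p$th dyadic interval of length $2^{-j}$, counted from the left with $1\le p\le2^j$, the label $p+j$. We claim that iteration $t$ cuts exactly the intervals labelled $t$. Assume this for all earlier iterations.

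An interval labelled $t$ is a current tile, since its ancestors have smaller labels. The intervals of equal length to its left also have smaller labels and have been cut, so it is selected. A current tile with label above $t$ must have $p\ge2$, since otherwise its parent would have label at least $t$ and be uncut. Its left neighbour of equal length has label at least $t$, and so lies in a current tile that is at least as large. Hence it is not selected, and the claim follows.

The rightmost interval of length $1/D$ has label $k+1$, and its parent has a smaller label. It is therefore a current tile after iteration $k$. It contains $L(\phi)$, and its one sample point is uniform on it by the first point rule. This gives the probability $1-D\mu$.

By then all $D-1$ intervals with $j<d$ have been cut, together with $k-j$ intervals for each $j=d,\ldots,k-1$. The number of sample points is thus $1+(D-1)+D(D-1)/2=N$. ■

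Take $d=1$ and $\mu=\tfrac14$. Every run has three tiles after two iterations. The failure probability is $\tfrac12$, whereas (2) bounds it by $(3/4)^3=27/64$.

A different counting convention does not help. With $d=2$ and $\mu=0.05$, the failure probability after five iterations is $0.8>0.95^5$. The exponent in (2) is at least 5 whether it counts tiles, cuts, or function evaluations.

Nor can (2) be repaired by a constant factor in the exponent. If $1-D\mu\le(1-\mu)^\nu$ for all small $\mu>0$, then $\nu\le D<\sqrt{2N}$. So no bound $(1-\mu)^{cN}$ with fixed $c>0$ holds in general. For $M=D(D+1)/2$, this also shows that the exponent in Corollary 3.7(c) is within a factor of 2 of the best possible.

The value $C=2$ in Corollary 3.7(a) cannot be lowered for general selection rules with $A=1$. If only the leftmost largest tile is cut, the rightmost interval of length $1/D$ is still a tile after $k=2D-2$ iterations. The same reasoning then limits the exponent to $D=(k+2)/2$. No sharpness is claimed for $A>1$.

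The argument for (2) in [5] has two gaps. First, it treats the points of the final tiling as independent and uniform, although that tiling was chosen using their function values. Secondly, it maximizes $\prod q_T$ as though $\sum q_T$ were fixed, whereas the fixed quantity is $\sum m(T)q_T$. Theorem 3.5 avoids the first by using a partition that does not depend on the sample points, and the second by keeping the weights.

## 5. Conclusion

Provided a largest tile is cut at each iteration, TILECUTTER can be realized on an array of independent uniform points so that it evaluates either a whole row or the whole first column. Its convergence with probability 1 to the essential minimum therefore follows from that of PRS. The finite time comparison with PRS claimed in [5] does not hold. A valid bound is obtained by controlling the measure of the tiles rather than counting them.

## References

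[1] L. Goldstein, Y. Rinott, and M. Scarsini, *Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators*, Bernoulli 17 (2011), pp. 592–608.

[2] D. Jones, C.D. Perttunen, and B.E. Stuckman, *Lipschitzian optimization without the Lipschitz constant*, J. Optim. Theory Appl. 79 (1993), pp. 157–181.

[3] C.J. Maddison, *A Poisson process model for Monte Carlo*, arXiv:1602.05986, 2016.

[4] C.J. Maddison, D. Tarlow, and T. Minka, *A\* sampling*, Advances in Neural Information Processing Systems 27, 2014; arXiv:1411.0030.

[5] C.J. Price, M. Reale, and B.L. Robertson, *A cover partitioning method for bound constrained global optimization*, Optim. Methods Softw. 27 (2012), pp. 1059–1072.

[6] M.D. Shields, K. Teferra, A. Hapij, and R.P. Daddazio, *Refined stratified sampling for efficient Monte Carlo based uncertainty quantification*, arXiv:1505.02689, 2015.

[7] F.J. Solis and R.J.-B. Wets, *Minimization by random search techniques*, Math. Oper. Res. 6 (1981), pp. 19–30.
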